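\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\sign}{sign}

\title{The Memory Needed to Certify Roundoff Error in Sequential Summation of Uniform and Normal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic error bounds for sequential summation are small and can be evaluated while the sum is formed, but they rest on a model of roundoff and can be wrong. We ask how much memory a one-pass error bound needs if it must be correct for every input and small for most inputs. We work in binary round-to-nearest arithmetic with unit roundoff $u$, without overflow or underflow, and use no statistical model of the rounding errors.

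Let $n\le 1/u$ inputs be independent and uniform on the multiples of $u$ in $[0,1)$. We prove that $\Theta(\varepsilon^{-2}\ln(n\varepsilon^2/\delta))$ memory states are necessary and sufficient to return a bound of at most $\varepsilon n^2u$ with probability $1-\delta$. This holds for $\delta\le 1/2$ and all $\varepsilon$ between $5\sqrt{\ln(2/\delta)/n}$ and a small absolute constant. In this range, certifying an accuracy takes, up to an additive constant, at least twice as many extra bits as enforcing it with a wider accumulator. Certifying the square root bound takes $\log_2 n+O(1)$ bits. For normal data, fixed $\delta$ and $n\le 2^{-10}/u$, we prove the corresponding tradeoff at tolerance $\varepsilon n^{3/2}u$.
\end{abstract}

\noindent\textbf{AMS subject classifications.} 65G50, 65G20, 68Q17, 60G42

\section{Introduction}

\paragraph{Background}
Let $z_n$ be the exact sum of the floating point numbers $x_1,\dots,x_n$, and let $\hat z_n$ be the sum computed from left to right. Write $\|x_{(k)}\|_1=|x_1|+\dots+|x_k|$. Rhyne \cite{Rhyne} compares the deterministic bound $u\sum_{k=2}^n\|x_{(k)}\|_1$ for $|\hat z_n-z_n|$ with the probabilistic bound
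\begin{equation}\label{eq:rhyne}
u\sqrt{2\ln(2/\delta)}\,\Big(\sum_{k=2}^n\|x_{(k)}\|_1^2\Big)^{1/2},
\end{equation}
and with a martingale variant in which each norm is enlarged by a factor of at most $(1+u)^n$. The tests use uniform and normal data. On uniform data the deterministic bound has order $n^2u$, while \eqref{eq:rhyne} has order $n^{3/2}u$ for fixed $\delta$.

The bounds in \cite{Rhyne} are evaluated in the same loop as the sum, and their cost is weighed against their tightness. In one experiment the actual error exceeds \eqref{eq:rhyne}, and the remedy proposed there is a bound that adapts to the data. We ask how far any such remedy can go. If a bound is computed in the summation loop and is never wrong, how cheap and how tight can it be? We measure cost by the memory carried from one addition to the next.

\paragraph{Other Work}
Higham and Mary \cite{HM} and Ipsen and Zhou \cite{IZ} derive square root bounds by modeling roundoffs as zero-mean random variables. Hallman and Ipsen \cite{HI} give bounds to all orders in terms of exact partial sums, and more recent models address bias and second moments \cite{BD,Sao}. Stochastic rounding does produce zero-mean, mean-independent errors \cite{CHM}. Under rounding to nearest, however, such bounds give no guarantee for a particular input.

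The classical running error bound $u\sum_k|\hat z_k|$ does give a guarantee \cite[Chapters 3 and 4]{Higham}, but it ignores cancellation among the errors. Cancellation can be captured by computing and accumulating the local errors \cite{ORO}. Recent tools track bounds, signed errors or stagnation at run time \cite{Habera,MW}. Demmel, Diament and Malajovich \cite{DDM} study the arithmetic cost of guaranteed error bounds for linear systems. We know of no earlier lower bound on the memory needed by a running error bound.

The closest lower bounds concern counting in a stream. Wang \cite{Wang}, building on Ajtai et al.\ \cite{Ajtai}, proves that a deterministic algorithm needs $\Omega(n)$ states to count the ones among $n$ bits to within $n/3$. That result requires an accurate answer on every input. We require a small bound only on most inputs, and at a fixed accuracy the number of states then turns out to be logarithmic in $n$. Lower bounds for the coin problem \cite{BGW,BGZ} do treat random inputs, but they concern algorithms that may give wrong answers. Section~\ref{sec:prob} shows that our lower bound is false for such algorithms.

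\paragraph{Contributions}
For uniform data, $n\le1/u$, $\delta\le1/2$ and $5\sqrt{\ln(2/\delta)/n}\le\varepsilon\le c$, where $c$ is a small absolute constant, we prove that
\[
2\log_2(1/\varepsilon)+\log_2\ln(n\varepsilon^2/\delta)+O(1)
\]
extra bits are necessary and sufficient for a bound that is always correct and is at most $\varepsilon n^2u$ with probability $1-\delta$ (Theorem~\ref{thm:main}). By comparison, widening the accumulator by $\log_2(1/\varepsilon)+O(1)$ bits guarantees the same accuracy outright. The theorem also gives matching bounds for normal data when $\delta$ is fixed and $n\le2^{-10}/u$. These results concern orders of growth. The constants in the lower bounds are too weak to be informative in half or single precision.

The main work is the lower bound. As in \cite{Ajtai,Wang}, we label each memory state with the largest sum that can reach it. We then follow the logarithm of the tail probability of this label under random input. Each step either spreads the distribution of the label or incurs a large quantization error, and both effects push the label up. A spread functional is played against a second quantity in a similar spirit in \cite{Overhang}. The matching algorithm is a quantized form of Crosier's two-sided version \cite{Crosier} of Page's CUSUM scheme \cite{Page}.

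\section{Floating Point Arithmetic}\label{sec:fpa}

Let $\F$ be the set of binary floating point numbers with $p$ significant bits and unbounded exponent range, and let $u=2^{-p}$. The map $\fl:\R\to\F$ rounds to nearest, with any fixed rule for ties. It is nondecreasing, and
\begin{equation}\label{eq:fl}
|\fl(t)-t|\le u\min\{|t|,|\fl(t)|\}
\end{equation}
by \cite[Theorems 2.2 and 2.3]{Higham}. If $P$ is a power of two, then the elements of $\F$ in $[P,2P]$ are the multiples of $2Pu$ in that interval. Table~\ref{tab:notation} collects our notation.

\begin{table}[ht]
\centering
\caption{Sums and local errors for $x_1,\dots,x_n\in\F$, with $z_0=\hat z_0=0$.}\label{tab:notation}
\begin{tabular}{|l|l|}
\hline
\textbf{Quantity} & \textbf{Construction}\\
\hline
Exact partial sum & $z_k=z_{k-1}+x_k$\\
Computed partial sum & $\hat z_k=\fl(\hat z_{k-1}+x_k)$\\
Local error & $e_k=\hat z_k-\hat z_{k-1}-x_k$\\
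Total error & $\hat z_n-z_n=e_1+\dots+e_n$\\
\hline
\end{tabular}
\end{table}

Next we say what it means to compute a bound in the summation loop.

\begin{define}\label{def:monitor}
A \emph{monitor} with $W$ states starts in a fixed state $q_0$, makes the updates
\[
q_k=T_k(q_{k-1},x_k,\hat z_{k-1})\in\{1,\dots,W\},\qquad 1\le k\le n,
\]
and returns $B=B(q_n,\hat z_n)\in[0,\infty]$. It is \emph{valid} if $|\hat z_n-z_n|\le B$ for every input in $\F^n$. For a given input distribution, $W(\tau,\delta)$ is the least number of states of a valid monitor with $\Pr[B\le\tau]\ge1-\delta$.
\end{define}

The maps $T_k$ and $B$ are arbitrary, and may depend on $n$, $u$, $\tau$, $\delta$ and the distribution. In particular, a monitor knows $e_k$ at step $k$. The loop index, the accumulator and all work within a step are free, so the cost is $\log_2W$ bits. A monitor \emph{gives up} by entering an absorbing state whose output is $\infty$.

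\paragraph{Assumptions}
The inputs are independent and identically distributed, and $0<\delta\le1/2$ throughout. \emph{Uniform data} are uniformly distributed on $\X=\{0,u,2u,\dots,1-u\}\subset\F$. \emph{Normal data} have the form $x_k=\fl(X_k)$ with $X_k$ standard normal. We write $\E_{k-1}$ for the expectation conditioned on the first $k-1$ steps.

\section{Background Information}\label{sec:background}

We first state the standard inequalities that we need; see \cite{Hoeffding,Durrett}.

\begin{lemma}\label{lem:standard}
\begin{enumerate}
\item[(a)] If $V$ takes values in an interval of length $\ell$, then $\E e^{tV}\le\exp(t\E V+t^2\ell^2/8)$ for all real $t$.
\item[(b)] A nonnegative supermartingale $V_0,\dots,V_n$ satisfies $\Pr[\max_kV_k\ge t]\le\E V_0/t$ for $t>0$.
\item[(c)] If $V_1,\dots,V_n$ are adapted and each takes values in a fixed interval of length $\ell$, then for $t>0$
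\[
\Pr\Big[\max_k\Big|\sum_{j\le k}(V_j-\E_{j-1}V_j)\Big|>t\Big]\le2\exp\Big(-\frac{2t^2}{n\ell^2}\Big).
\]
\item[(d)] The partial sums $S_1,\dots,S_n$ of independent variables with mean zero and variance one satisfy $\Pr[\max_k|S_k|>t]\le n/t^2$ for $t>0$.
\end{enumerate}
\end{lemma}

The next lemma says that conditioning on an event that is not too rare has little effect on a typical coordinate. Let $\mu$ be the uniform distribution on $[-1,1]$.

\begin{lemma}\label{lem:pinsker}
Let $(\xi_1,\dots,\xi_N)$ be uniform on a Borel set $A\subset[-1,1]^N$ with $\mu^N(A)=e^{-\kappa}$. Let $\nu_k$ be the conditional law of $\xi_k$ given $\xi_1,\dots,\xi_{k-1}$, and let $v_k=\sup_S|\nu_k(S)-\mu(S)|$. Then $\sum_k\E v_k\le\sqrt{N\kappa/2}$.
\end{lemma}

\begin{proof}
The relative entropy of the law of $\xi$ with respect to $\mu^N$ is $\kappa$. By the chain rule it equals $\sum_k\E\,\mathrm{KL}(\nu_k\|\mu)$, and Pinsker's inequality gives $2v_k^2\le\mathrm{KL}(\nu_k\|\mu)$; see \cite{CT} for both. Now apply the Cauchy--Schwarz inequality.
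\end{proof}

Finally, we introduce the potential for the lower bound. It is a Choquet integral \cite{Denneberg} with a logarithmic distortion.

\begin{define}\label{def:phi}
For $\gamma>0$, let $\psi(t)=\ln(1+t/\gamma)$ and $J=\psi(1)$. For a bounded random variable $Y$ and any constant $a<\inf Y$, set
\[
\Phi(Y)=aJ+\int_a^\infty\psi(\Pr[Y>z])\,dz.
\]
\end{define}

The value does not depend on $a$. Directly from the definition, $\Phi(0)=0$, $\Phi(Y)\le J\sup Y$, and $\Phi(Y+t)=\Phi(Y)+Jt$ for constants $t$. Moreover,
\begin{equation}\label{eq:diff}
\Phi(Y')-\Phi(Y)=\int_\R\big(\psi(\Pr[Y'>z])-\psi(\Pr[Y>z])\big)\,dz.
\end{equation}
If $V$ is bounded, independent of $Y$ and has mean zero, then conditioning on $V$ and using the concavity of $\psi$ gives
\begin{equation}\label{eq:spread}
\Phi(Y+V)\ge\Phi(Y)+J\E V=\Phi(Y).
\end{equation}

\section{Deterministic Bounds}\label{sec:upper}

We construct valid monitors from a fixed point register that accumulates scaled local errors and is pulled toward zero at every step. Given a spacing $\Delta>0$ and numbers $\zeta_1,\dots,\zeta_n\in[-1,1]$, set $y_0=0$ and
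\begin{equation}\label{eq:register}
t_k=y_{k-1}+\zeta_k,\qquad y_k=\sign(t_k)\,\Delta\max\{\lfloor|t_k|/\Delta\rfloor-1,\,0\}.
\end{equation}

\begin{lemma}\label{lem:register}
Let $0<\eta<1$, $n\Delta^2\ge\ln(2/\eta)$, and $R=\Delta^{-1}\ln(2(1+n\Delta^2)/\eta)$.
\begin{enumerate}
\item[(a)] If $|y_n|\le R$, then $|\sum_k\zeta_k|\le4n\Delta$.
\item[(b)] If the $\zeta_k$ are adapted random variables with $|\E_{k-1}\zeta_k|\le\Delta/2$, then $\Pr[\max_k|y_k|>R]\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|y_k-t_k|\le2\Delta$, so $|y_n-\sum_k\zeta_k|\le2n\Delta$. Also $\Delta R\le\ln(2/\eta)+n\Delta^2\le2n\Delta^2$. This proves (a).

For (b), we use the inequality
\[
\cosh(\max\{a-b,0\})\le e^{-b}\cosh a+b,\qquad a,b\ge0.
\]
For $a<b$ it follows from $e^{-b}\ge1-b$. For $a\ge b$ it follows from $\cosh(a-b)=e^{-b}\cosh a+e^{-a}\sinh b$ and $e^{-b}\sinh b\le b$.

Lemma~\ref{lem:standard}(a) gives $\E_{k-1}e^{\pm\Delta\zeta_k}\le e^{\Delta^2}$. Since $|y_k|\le\max\{|t_k|-\Delta,0\}$, we obtain
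\[
\E_{k-1}\cosh(\Delta y_k)\le e^{-\Delta^2}\E_{k-1}\cosh(\Delta t_k)+\Delta^2\le\cosh(\Delta y_{k-1})+\Delta^2.
\]
Thus $\cosh(\Delta y_k)+(n-k)\Delta^2$ is a nonnegative supermartingale. By Lemma~\ref{lem:standard}(b), the probability in question is at most $(1+n\Delta^2)/\cosh(\Delta R)\le\eta$.
\end{proof}

A monitor that stores $y_k$, and gives up when $|y_k|>R$, has at most
\begin{equation}\label{eq:states}
2R/\Delta+2=2\Delta^{-2}\ln\big(2(1+n\Delta^2)/\eta\big)+2
\end{equation}
states. To apply Lemma~\ref{lem:register}, we must show that the actual local errors have small conditional means. We begin with uniform data.

\begin{lemma}\label{lem:uniform}
Let $n\le1/u$. There are numbers $\zeta_k\in[-1,1]$, each a function of $(x_k,\hat z_{k-1})$, such that every input in $\X^n$ satisfies
\[
\Big|\hat z_n-z_n-nu\sum_k\zeta_k\Big|\le2nu,
\]
and such that $|\E_{k-1}\zeta_k|\le1/(2n)$ for uniform data.
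\end{lemma}

\begin{proof}
By induction and the monotonicity of $\fl$, the $\hat z_k$ are nondecreasing multiples of $u$ with $\hat z_k\le k$. Hence $|e_k|\le nu$. Let $P_k$ be the least element of $\{1,2,4,\dots\}$ that is larger than $\hat z_{k-1}$. Call step $k$ a \emph{crossing} if $\hat z_{k-1}+x_k\ge P_k$. Set $\zeta_k=0$ at crossings and $\zeta_k=e_k/(nu)$ otherwise.

At a crossing, $\hat z_{k-1}+x_k\in[P_k,2P_k)$, so $|e_k|\le uP_k$ and $P_k\le\hat z_k\le n$. Each power of two is therefore crossed at most once, and the crossings contribute at most $2nu$ to the error.

Now condition on the first $k-1$ steps. If $P_k=1$, then an addition that is not a crossing is exact, so $\zeta_k=0$. Otherwise $\hat z_{k-1}\in[P_k/2,P_k)$, where the spacing of $\F$ is $h=uP_k\le1$. The values of $x_k$ that do not cause a crossing are the multiples of $u$ in $[0,\min\{1,P_k-\hat z_{k-1}\})$. This interval is a union of at most $1/h$ periods $[jh,(j+1)h)$. In each period the left endpoint has error zero, the midpoint has error $\pm h/2$, and the other errors cancel in pairs. Each point has probability $u$, so $nu\,|\E_{k-1}\zeta_k|\le h^{-1}\cdot u\cdot h/2=u/2$.
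\end{proof}

\begin{theorem}\label{thm:upperU}
For uniform data, $n\le1/u$ and $5\sqrt{\ln(2/\delta)/n}\le\varepsilon\le1$,
\[
W(\varepsilon n^2u,\delta)\le52\,\varepsilon^{-2}\ln(n\varepsilon^2/\delta).
\]
\end{theorem}

\begin{proof}
Run \eqref{eq:register} on the $\zeta_k$ of Lemma~\ref{lem:uniform}, with $\Delta=\varepsilon/5$ and $\eta=\delta$. Give up if some $x_k\notin\X$ or some $|y_k|>R$. Otherwise return $B=nu(4n\Delta+2)$. The monitor is valid by Lemmas~\ref{lem:register}(a) and~\ref{lem:uniform}.

Since $\varepsilon n\ge\varepsilon^2n\ge25$, a finite output is at most $\varepsilon n^2u$, and $1/(2n)\le\Delta/2$. By Lemma~\ref{lem:register}(b), the monitor gives up with probability at most $\delta$. The number of states follows from \eqref{eq:states}.
\end{proof}

We now turn to normal data. Write $S_k=X_1+\dots+X_k$ and $S^*=\max_{k\le n}|S_k|$.

\begin{lemma}\label{lem:normal}
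There is an absolute constant $C$ such that, for normal data, $n\le2^{-10}/u$ and $1\le k\le n$,
\[
|\hat z_k-S_k|\le S^*/256\qquad\text{and}\qquad|\E_{k-1}e_k|\le u+Cu^2(\hat z_{k-1}^2+1).
\]
\end{lemma}

\begin{proof}
Let $\hat z^*=\max_k|\hat z_k|$. By \eqref{eq:fl}, $|e_j|\le u\hat z^*$ and $|x_j-X_j|\le2uS^*$. Hence $|\hat z_k-S_k|\le2^{-10}(\hat z^*+2S^*)$ for all $k$. This implies $\hat z^*\le2S^*$, and the first claim follows.

Let $r(t)=\int_0^t(\fl(y)-y)\,dy$. This function vanishes on $\F$, and its modulus is at most $h^2/8$ between neighbors in $\F$ at distance $h$. Therefore $|r(t)|\le u^2t^2/2$.

Put $X^\pm=X_k\pm u|X_k|$, so that $X^-\le x_k\le X^+$. On each half line, the density $f_\pm$ of $X^\pm$ is a centered normal density with standard deviation $1+u$ or $1-u$. Hence $\int(1+x^2)\,|df_\pm(x)|\le C$ for an absolute constant $C$. For $s=\hat z_{k-1}$, integration by parts gives
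\[
\big|\E_{k-1}[\fl(s+X^\pm)-s-X^\pm]\big|=\Big|\int r(s+x)\,df_\pm(x)\Big|\le Cu^2(s^2+1).
\]
The second claim follows from $\fl(s+X^-)\le\hat z_k\le\fl(s+X^+)$, $|\E X^\pm|\le u$ and $\E x_k=0$.
\end{proof}

\begin{theorem}\label{thm:upperN}
For each $\delta$ there is a constant $K\ge2$ such that, for normal data, $n\le2^{-10}/u$ and $K/\sqrt n\le\varepsilon\le1$,
\[
W(\varepsilon n^{3/2}u,\delta)\le K\varepsilon^{-2}\ln(n\varepsilon^2).
\]
\end{theorem}

\begin{proof}
Let $\lambda=4\sqrt{2/\delta}$ and $Z=\lambda\sqrt n$. Call step $k$ \emph{large} if $|\hat z_{k-1}|>Z$ or $|x_k|>Z$. Both quantities are at most $4S^*$, so by Lemma~\ref{lem:standard}(d) a large step occurs with probability at most $\delta/2$.

Set $\zeta_k=0$ at large steps and $\zeta_k=e_k/(2Zu)\in[-1,1]$ otherwise. If $|\hat z_{k-1}|\le Z<|x_k|$, then $|e_k|\le2u|x_k|$. Since $\E|x_k|\le1$ and $nu\le1$, Lemma~\ref{lem:normal} gives
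\[
|\E_{k-1}\zeta_k|\le\frac{3u+Cu^2(Z^2+1)}{2Zu}\le\frac{3+C(\lambda^2+1)}{2\lambda\sqrt n}.
\]
Take $\Delta=\varepsilon/(8\lambda)$ and $\eta=\delta/2$. All hypotheses of Lemma~\ref{lem:register} hold once $K$ is large enough in terms of $\delta$.

The monitor runs \eqref{eq:register} and gives up at a large step or when $|y_k|>R$. Otherwise it returns $B=2Zu\cdot4n\Delta=\varepsilon n^{3/2}u$. It is valid, and it gives up with probability at most $\delta$. After increasing $K$ if necessary, the number of states follows from \eqref{eq:states}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We show that these monitors are optimal up to constant factors. The first lemma describes a single step. Adding noise raises $\Phi$ substantially unless the distribution is already spread out, and in that case it cannot be approximated well with few values.

\begin{lemma}\label{lem:step}
Let $Y$ be bounded, let $\xi^\circ\sim\mu$ be independent of $Y$, and let $Y'$ take at most $W$ values. With $\psi$, $J$ and $\Phi$ as in Definition~\ref{def:phi}, put
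\[
f(z)=\psi(\Pr[Y+\xi^\circ>z]),\qquad h(z)=\psi(\Pr[Y'>z]),
\]
and let $g=\Phi(Y+\xi^\circ)-\Phi(Y)$ and $d=\int_\R|h-f|\,dz$. Then
\[
g+d\ge\frac J{60}\min\Big\{1,\sqrt{J/W}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $G(z)=\Pr[Y>z]$, and define the nonnegative functions
\[
D_1(z)=\psi(G(z-\tfrac12))-\psi(G(z+\tfrac12)),\qquad D(z)=\psi(G(z-1))-\psi(G(z+1)).
\]
Then $D(z)=D_1(z-\frac12)+D_1(z+\frac12)$ and $\int_\R D=2J$. Let $\Omega=\{z:D(z)\le1\}$.

We first bound $g$ from below. In distribution, $\xi^\circ=\xi'+\xi''$, where $\xi'=\pm\frac12$ with equal probabilities and $\xi''$ is independent and uniform on $[-\frac12,\frac12]$. For $a,b>0$,
\[
\ln\frac{a+b}2-\frac{\ln a+\ln b}2=\ln\cosh\frac{\ln a-\ln b}2.
\]
Apply this with $a=\gamma+G(z-\frac12)$ and $b=\gamma+G(z+\frac12)$, and integrate over $z$. Since $\Phi(Y)$ is the average of $\Phi(Y+\frac12)$ and $\Phi(Y-\frac12)$, we obtain from \eqref{eq:spread} that
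\[
g\ge\Phi(Y+\xi')-\Phi(Y)=\int_\R\ln\cosh(D_1/2)\ge\int_\R\ln\cosh(D/4).
\]
The last step uses the convexity of $\ln\cosh$. The inequality $\ln\cosh t\ge t^2/2-t^4/12$ gives $\ln\cosh(D/4)\ge D^2/36$ for $D\le1$, and convexity then gives $\ln\cosh(D/4)\ge D/36$ for $D>1$. Hence
\begin{equation}\label{eq:gain}
36g\ge\int_\Omega D^2+\int_{\R\setminus\Omega}D.
\end{equation}
If the last integral is at least $J$, then $g\ge J/36$ and we are done. So assume that $\int_\Omega D\ge J$.

The tail of $Y+\xi^\circ$ is $G^\circ(z)=\frac12\int_{z-1}^{z+1}G$, which lies between $G(z+1)$ and $G(z-1)$. Thus $f$ is nonincreasing and Lipschitz, and almost everywhere
\[
\frac{1-e^{-D}}2\le|f'|=\frac{G(z-1)-G(z+1)}{2(\gamma+G^\circ(z))}\le\frac{e^D-1}2.
\]
On $\Omega$ this gives $0.3D\le|f'|\le D$. With \eqref{eq:gain}, we conclude that
\begin{equation}\label{eq:fprime}
\int_\Omega|f'|\ge0.3J,\qquad\int_\Omega|f'|^2\le36g.
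\end{equation}

Now we use the restriction on $Y'$. The real line splits into at most $W+1\le2W$ intervals $I_i$ on which $h$ has a constant value $h_i$. Since $f$ is monotone and Lipschitz, the set $f(I_i\cap\Omega)$ has measure $a_i=\int_{I_i\cap\Omega}|f'|$, and the substitution $t=f(z)$ gives
\[
\int_{I_i\cap\Omega}|f-h_i|^{1/2}|f'|\,dz=\int_{f(I_i\cap\Omega)}|t-h_i|^{1/2}\,dt\ge\int_{-a_i/2}^{a_i/2}|t|^{1/2}\,dt=\frac{\sqrt2}3a_i^{3/2}.
\]
Summing over $i$, and using the convexity of $a^{3/2}$ and \eqref{eq:fprime}, we get
\[
\int_\Omega|f-h|^{1/2}|f'|\,dz\ge\frac{\sqrt2}3\cdot\frac{(0.3J)^{3/2}}{\sqrt{2W}}\ge\frac{J^{3/2}}{20\sqrt W}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:fprime}, the left side is at most $\sqrt{36gd}\le3(g+d)$.
\end{proof}

We iterate this estimate in a setting without floating point numbers. A \emph{program of width $W$} starts in a fixed state and reads $\xi_1,\dots,\xi_N\in[-1,1]$ in order. At step $k$ it moves to a state in $\{1,\dots,W\}$ that is a Borel function of $k$, its current state and $\xi_k$. It accepts or rejects according to its final state.

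\begin{lemma}\label{lem:program}
Let $A\subset[-1,1]^N$ be the set accepted by a program of width $W$, with $\mu^N(A)=e^{-\kappa}>0$. Then, for every $\gamma>0$ and $J=\ln(1+1/\gamma)$,
\[
\sup_{\xi\in A}\sum_{k=1}^N\xi_k\ge\frac N{60}\min\Big\{1,\sqrt{J/W}\Big\}-\frac{\sqrt{8N\kappa}}{\gamma J}.
\]
\end{lemma}

\begin{proof}
Label each state that is reachable at time $k$ with the supremum of $\xi_1+\dots+\xi_k$ over all prefixes that lead to it. Draw $\xi$ uniformly from $A$, and let $Y_k$ be the label of the state at time $k$. All probabilities and potentials in this proof refer to this distribution.

We have $Y_0=0$, and $Y_k$ is a bounded function of $\xi_1,\dots,\xi_k$ with at most $W$ values. Any prefix that leads to the current state can be continued by $\xi_k$, so
\begin{equation}\label{eq:label}
Y_k\ge Y_{k-1}+\xi_k.
\end{equation}
Every input that leads to an accepting state belongs to $A$, so $Y_N\le\sup_A\sum_k\xi_k$.

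Fix $k$, and take $f,h,g,d$ from Lemma~\ref{lem:step} with $Y=Y_{k-1}$ and $Y'=Y_k$. By \eqref{eq:diff},
\begin{equation}\label{eq:increment}
\Phi(Y_k)-\Phi(Y_{k-1})=g+\int_\R(h-f)=g+d-2\int_\R\max\{f-h,0\}.
\end{equation}
To bound the last term, we use \eqref{eq:label} and condition on $\xi_1,\dots,\xi_{k-1}$. With $v_k$ from Lemma~\ref{lem:pinsker},
\begin{align*}
\Pr[Y_{k-1}+\xi^\circ>z]-\Pr[Y_k>z]&\le\Pr[Y_{k-1}+\xi^\circ>z]-\Pr[Y_{k-1}+\xi_k>z]\\
&\le\E\big[v_k\mathbf 1\{|z-Y_{k-1}|\le1\}\big].
\end{align*}
Since $\psi$ is increasing with Lipschitz constant $1/\gamma$, integration over $z$ gives $\int_\R\max\{f-h,0\}\le2\E v_k/\gamma$. Summing \eqref{eq:increment} over $k$ and applying Lemmas~\ref{lem:step} and~\ref{lem:pinsker} gives
\[
J\sup_{\xi\in A}\sum_k\xi_k\ge\Phi(Y_N)\ge\frac{NJ}{60}\min\Big\{1,\sqrt{J/W}\Big\}-\frac4\gamma\sqrt{\frac{N\kappa}2}.\qedhere
\]
\end{proof}

Next we find such a program inside every monitor. Once the accumulator is large, the trailing bits of an input affect the exact sum but none of the computed sums. The following conditions ensure that there are many such bits.

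\begin{define}\label{def:scale}
Let $0<\rho\le1$, and let $M$ be a power of two with $2\le M\le1/(2u)$. Independent and identically distributed inputs have \emph{type $(\rho,M)$} if
\begin{enumerate}
\item[(A)] $\Pr[x_k=t]\ge\rho u$ for every $t\in\F\cap(\frac12,1)$, and
\item[(B)] with probability at least $4/5$, at least $n/2$ indices $k\le n$ have $|\hat z_{k-1}|\ge2M$.
\end{enumerate}
\end{define}

\begin{lemma}\label{lem:reduction}
Let the inputs have type $(\rho,M)$, with $\rho n\ge1280$, and let $\varepsilon\ge1/M$ and $N=\lceil\rho n/16\rceil$. Suppose that a valid monitor with $W$ states has $\Pr[B\le\varepsilon nMu]\ge1-\delta$. Then some program of width $W$ accepts a set $A\subset[-1,1]^N$ with
\[
\mu^N(A)\ge1-\frac{4\delta}3\qquad\text{and}\qquad\sup_{\xi\in A}\sum_{\ell=1}^N\xi_\ell\le5\varepsilon n.
\]
\end{lemma}

\begin{proof}
Let $m=M-1$, and consider the points
\begin{equation}\label{eq:blocks}
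(jM+i)u,\qquad\frac1{2Mu}\le j<\frac1{Mu},\quad1\le i\le m,
\end{equation}
with integer \emph{block} $j$ and integer \emph{offset} $i$. They lie in $\F\cap(\frac12,1)$, and there are at least $1/(4u)$ of them. By (A), we can generate $x_k$ as follows. With probability $\rho/4$ the step is \emph{marked}, and $x_k$ is given by \eqref{eq:blocks} with independent uniform $j$ and $i$. Otherwise $x_k$ is drawn from a fixed remainder distribution.

Call step $k$ \emph{free} if it is marked and $|\hat z_{k-1}|\ge2M$. We claim that $\hat z_k$ does not depend on the offset at a free step. Indeed, $\hat z_{k-1}$ is a multiple of $Mu$. As $i$ varies, $\hat z_{k-1}+x_k$ therefore stays strictly between two consecutive multiples of $Mu$, and has modulus at least $M$. In this range all midpoints between neighbors in $\F$ are multiples of $Mu$, which proves the claim.

The number of free steps, minus $\rho/4$ times the number of indices with $|\hat z_{k-1}|\ge2M$, is a sum of martingale differences with variance at most $\rho n/4$. By Chebyshev's inequality it is below $-\rho n/16$ with probability at most $64/(\rho n)\le1/20$. Together with (B), this shows that there are at least $N$ free steps with probability at least $3/4$.

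Let $\sigma$ consist of an independent mark, block, offset and remainder sample for every step. Independently, draw $\xi\sim\mu^N$. For $\ell\le N$, replace the offset at the $\ell$th free step, if there is one, by
\[
i(\xi_\ell)=\min\{m,\ 1+\lfloor m(\xi_\ell+1)/2\rfloor\}.
\]
This offset is uniform on $\{1,\dots,m\}$. Whether it is used at step $k$ is decided by the earlier steps and the mark of step $k$, so the law of the input is unchanged. By induction and the claim above, the free steps and all computed sums $\hat z_1,\dots,\hat z_n$ depend on $\sigma$ alone.

By averaging, we can fix a value of $\sigma$ that has at least $N$ free steps and satisfies $\Pr[B>\varepsilon nMu\mid\sigma]\le4\delta/3$. All other inputs are now constants, and their transitions can be composed with those of the $N$ variable steps. The monitor becomes a program of width $W$ in $\xi$, which accepts when $B\le\varepsilon nMu$. Its accepted set satisfies $\mu^N(A)\ge1-4\delta/3$.

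Since $|i(\xi_\ell)-(m+1)/2-m\xi_\ell/2|\le1/2$, there is a constant $s$, depending only on $\sigma$, with
\[
\Big|z_n-\hat z_n-\frac{mu}2\Big(s+\sum_\ell\xi_\ell\Big)\Big|\le\frac{Nu}2.
\]
The monitor is valid, so every $\xi\in A$ satisfies
\[
\Big|s+\sum_\ell\xi_\ell\Big|\le\frac{2\varepsilon nM+N}m\le4\varepsilon n+\frac{2N}M\le5\varepsilon n.
\]
If $s\ge0$, we are done. Otherwise we let the program read $-\xi$ in place of $\xi$.
\end{proof}

We can now prove the lower bound for general data.

\begin{theorem}\label{thm:lower}
Let the inputs have type $(\rho,M)$, let $0<\delta\le1/2$, and let $\max\{n^{-1/2},M^{-1}\}\le\varepsilon\le\rho/7000$. Then
\[
W(\varepsilon nMu,\delta)\ge10^{-8}\rho^2\,\varepsilon^{-2}\ln(n\varepsilon^2/\delta).
\]
\end{theorem}

\begin{proof}
The hypotheses give $n\ge(7000/\rho)^2$, so Lemma~\ref{lem:reduction} applies to any valid monitor that meets the tolerance. The resulting program has $\rho n/16\le N\le n/8$ and $\kappa\le-\ln(1-4\delta/3)\le3\delta$.

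Apply Lemma~\ref{lem:program} with $1/\gamma=\varepsilon\sqrt{n/\delta}\ge\sqrt2$. Then $J\ge0.88$ and $J\ge\frac12\ln(n\varepsilon^2/\delta)$, and
\[
\frac{\sqrt{8N\kappa}}{\gamma J}\le\frac{\sqrt3\,\varepsilon n}{0.88}\le2\varepsilon n.
\]
It follows that
\[
\min\Big\{1,\sqrt{J/W}\Big\}\le\frac{60\cdot7\varepsilon n}N\le\frac{6720\,\varepsilon}\rho<1.
\]
Hence $W\ge\rho^2J/(6720\,\varepsilon)^2$, which implies the claim.
\end{proof}

The proof holds the whole sequence $\hat z_1,\dots,\hat z_n$ fixed. Theorem~\ref{thm:lower} therefore remains true if the monitor may consult all computed sums, past and future, at no cost. It also holds for randomized monitors that are valid for every outcome of their random choices, since we can fix a favorable outcome.

Applying the theorem to the two test distributions gives our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c\in(0,1/2]$ such that the following hold for $0<\delta\le1/2$.
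\begin{enumerate}
\item[(a)] For uniform data, $n\le1/u$ and $5\sqrt{\ln(2/\delta)/n}\le\varepsilon\le c$,
\[
c\,\varepsilon^{-2}\ln(n\varepsilon^2/\delta)\le W(\varepsilon n^2u,\delta)\le52\,\varepsilon^{-2}\ln(n\varepsilon^2/\delta).
\]
\item[(b)] For normal data, $n\le2^{-10}/u$ and $K/\sqrt n\le\varepsilon\le c$, with $K=K(\delta)$ from Theorem~\ref{thm:upperN},
\[
c\,\varepsilon^{-2}\ln(n\varepsilon^2)\le W(\varepsilon n^{3/2}u,\delta)\le K\varepsilon^{-2}\ln(n\varepsilon^2).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Theorems~\ref{thm:upperU} and~\ref{thm:upperN}. In both parts $n\ge c^{-2}$, so by taking $c$ small we may assume that $n$ is large.

(a) Condition (A) holds with $\rho=1$. Let $b_k$ count the inputs among the first $k$ that are at least $\frac12$. Since $b_k/2\in\F$, induction and the monotonicity of $\fl$ give $\hat z_k\ge b_k/2$. By Chebyshev's inequality, $b_{\lfloor n/2\rfloor}\ge n/8$ with probability at least $4/5$. On this event $\hat z_{k-1}\ge n/16$ for all $k>\lfloor n/2\rfloor$. Thus (B) holds for the power of two $M\in(n/64,n/32]$. Since $\varepsilon n^2u\le64\varepsilon nMu$, the claim follows from Theorem~\ref{thm:lower} with $64\varepsilon$ in place of $\varepsilon$.

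(b) The normal density exceeds $1/5$ on $[\frac12,1]$, so (A) holds with $\rho=1/5$. The expected number of indices with $|S_k|<\sqrt n/32$ is at most
\[
\sum_{k=1}^n\frac{\sqrt n}{16\sqrt{2\pi k}}\le\frac n{20}.
\]
By Markov's inequality and Lemma~\ref{lem:standard}(d), with probability at least $1-\frac18-\frac1{16}>\frac45$ there are at most $2n/5$ such indices and $S^*\le4\sqrt n$. On this event, Lemma~\ref{lem:normal} gives $|\hat z_k|\ge\sqrt n/64$ for at least $n/2$ indices $k\le n-1$. Thus (B) holds for the power of two $M\in(\sqrt n/256,\sqrt n/128]$. Now apply Theorem~\ref{thm:lower} with $256\varepsilon$ in place of $\varepsilon$.
\end{proof}

The two ends of the range in part (a) correspond to the probabilistic and deterministic bounds of \cite{Rhyne}.

\begin{corollary}\label{cor:ends}
Consider uniform data with $n\le1/u$, and let $c$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
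\item[(a)] Let $L=\ln(2/\delta)\le c^2n/25$. Then
\[
cn/25\le W\big(5n^{3/2}u\sqrt L,\ \delta\big)\le9n.
\]
In particular, a valid monitor needs at least $cn/25$ states if, with probability $1-\delta$, its output is to be no larger than \eqref{eq:rhyne} or its martingale variant.
\item[(b)] For all sufficiently large $n$, a valid monitor with fewer than $\ln n$ states returns $B>cn^2u$ with probability greater than $1/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $\varepsilon=5\sqrt{L/n}$ in Theorem~\ref{thm:main}(a) and use $L\le\ln(25L/\delta)\le4L$. On $\X^n$, both probabilistic bounds are at most $\sqrt2\,e\,n^{3/2}u\sqrt L$, and $\sqrt2\,e<5$. For (b), take $\varepsilon=c$ and $\delta=1/2$, and note that $c^{-1}\ln(2c^2n)\ge\ln n$ for large $n$.
\end{proof}

\paragraph{Comparison with a wider accumulator}
Suppose that we spend $b$ extra bits on the accumulator, and round to precision $p$ at the end. For inputs in $\X$ and $n\le1/u$, every computed sum is at most $n$. By \eqref{eq:fl}, the error is then at most $2^{-b}n^2u+nu$ for every such input. Thus $b=\lceil\log_2(2/\varepsilon)\rceil$ bits guarantee an error of at most $\varepsilon n^2u$ whenever $2/n\le\varepsilon\le1$. In the range of Theorem~\ref{thm:main}(a), verifying that the original sum already has this accuracy takes at least $2\log_2(1/\varepsilon)-O(1)$ bits.

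\section{Probabilistic Bounds}\label{sec:prob}

The lower bound depends on the requirement that the monitor is never wrong. To show this, we keep the sum in round-to-nearest arithmetic and apply stochastic rounding \cite{CHM} only to the register of the monitor.

\begin{theorem}\label{thm:random}
Let $6\le n\le1/u$, $0<\delta\le1/2$ and $L=\ln(2/\delta)$. There is a randomized monitor with at most $4\sqrt{nL}$ states that has the following properties.
\begin{enumerate}
\item[(a)] For every fixed input, $|\hat z_n-z_n|\le B$ with probability at least $1-\delta$.
\item[(b)] For uniform data, $B\le3n^{3/2}u\sqrt L$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\zeta_k$ from Lemma~\ref{lem:uniform}. Starting from $y_0=0$, set $y_k=y_{k-1}+\sign(\zeta_k)$ with probability $|\zeta_k|$, and $y_k=y_{k-1}$ otherwise. Give up if some $x_k\notin\X$ or some $|y_k|$ exceeds $R=\frac12+\sqrt{2nL}$. Otherwise return
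\[
B=nu\big(R+\sqrt{nL/2}+2\big)\le3nu\sqrt{nL}.
\]
This takes at most $2R+2\le4\sqrt{nL}$ states. In the analysis we let $y_k$ continue past $R$.

For a fixed input in $\X^n$, the $k$th increment has mean $\zeta_k$ and lies in a fixed interval of length one. Lemma~\ref{lem:standard}(c) gives $|y_n-\sum_k\zeta_k|\le\sqrt{nL/2}$ with probability at least $1-\delta$. With Lemma~\ref{lem:uniform}, this proves (a).

For uniform data, the increments lie in $[-1,1]$ and have conditional means of modulus at most $1/(2n)$. Lemma~\ref{lem:standard}(c) gives $\max_k|y_k|\le R$ with probability at least $1-\delta$, which proves (b).
\end{proof}

Table~\ref{tab:cost} compares the three ways of obtaining a square root bound.

\begin{table}[ht]
\centering
\caption{Extra bits for an error bound of $5n^{3/2}u\sqrt{\ln(2/\delta)}$ on uniform data, for fixed $\delta$ and large $n\le1/u$.}\label{tab:cost}
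\begin{tabular}{|l|l|l|}
\hline
\textbf{Method} & \textbf{Extra bits} & \textbf{Status}\\
\hline
Valid monitor & $\log_2n+O(1)$ & necessary and sufficient\\
Monitor that errs with probability $\le\delta$ & $\frac12\log_2n+O(1)$ & sufficient\\
Wider accumulator & $\frac12\log_2n+O(1)$ & sufficient\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and Future Work}

In the ranges of Theorem~\ref{thm:main}, we determined up to constant factors how many states a guaranteed one-pass error bound needs on uniform and on normal data. The optimal register explains the answer. In units of the largest local error, it has resolution of order $\varepsilon$, so that no input can hide an error in the discarded digits. It also has range of order $\varepsilon^{-1}\ln(n\varepsilon^2/\delta)$, so that ordinary fluctuations do not make it overflow. A wider accumulator pays only for the resolution, because its carries pass into the sum itself.

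\paragraph{Issues}
We have not optimized constants. Theorem~\ref{thm:lower} requires $n\ge4.9\cdot10^7$, so it says nothing about half or single precision in the range $n\le1/u$. Sharp constants would be needed to make it a practical guide. Theorem~\ref{thm:main} also does not cover $n>1/u$, where sums of uniform data eventually stagnate. Finally, we have not determined the dependence on $\delta$ for normal data, and we prove no lower bound here for monitors that are allowed to err.

\end{document}
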